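# On the zero noise limit of Schrödinger bridges with a Sobolev prior: Entropy lower bounds and a total variation limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport with a prior velocity field $v$ was proposed by Chen, Georgiou and Pavon as the zero noise limit of Schrödinger bridges. It describes the part of the minimal relative entropy $H_\epsilon$ that is of order $1/\epsilon$, where $\epsilon$ is the diffusivity. We study how small $H_\epsilon$ can be when the marginals are bounded and $v$ is a continuous, divergence-free field of class $L^1_tW^{1,p}_x$ on the torus $\mathbb T^n$, $n\ge2$. Let $m$ be the total variation distance between the final marginal and the image of the initial one under the flow of $v$. We prove the following. a) If $1<p<n$, then $H_\epsilon\ge(\frac{np}{n-p}m-o(1))\ln\ln(1/\epsilon)$. b) If moreover $n\ge3$, a single prior, Hölder continuous in space, gives equality for all marginals. Its transport cost vanishes identically, and the limits of its bridges solve the total variation problem instead. For $n=2$ the bound is attained within a factor of two. c) If $p=n$ and $m>0$, then $H_\epsilon\ge\epsilon^{-1}\exp(-C(\ln(1/\epsilon))^{1-1/n})$, and the exponent $1-1/n$ cannot be lowered. d) If $p>n$ and $m>0$, the order is $1/\epsilon$.

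## I. Introduction

We compare two ways of measuring how far a pair of observed densities is from a prescribed flow. In the first, particles follow a velocity field $v$, diffuse with diffusivity $\epsilon$, and are found with densities $\rho_0$ and $\rho_1$ at times $0$ and $1$. The most likely explanation is the Schrödinger bridge, and its relative entropy $H_\epsilon$ measures how unlikely the observation is. In the second there is no noise, and one pays the kinetic energy of the correction that must be added to $v$ to carry $\rho_0$ to $\rho_1$.

Chen, Georgiou and Pavon [1] introduced the second problem for continuous $v$ and called it optimal transport with prior. They proposed it as the limit of the first for any Markovian prior, and verified this for linear $v$ and Gaussian marginals. For $v=0$ the limit is due to Mikami [2] and Léonard [3]. Later work treats linear control systems [4], sub-Riemannian dynamics [5] and large deviations of bridges over diffusions [6]. All of it concerns the scale $H_\epsilon\approx1/\epsilon$.

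A separate line of work deals with rough velocity fields. A divergence-free field with one derivative in $L^p$ has a unique measure-preserving flow [7]. Logarithmic stability estimates for this flow are given in [8], and logarithmic rates for vanishing diffusivity in [9]. Integral curves are unique from almost every point when $p>n$ [10], but need not be when $p<n$ [11], [12]; see also [13]. As far as we know, the entropy needed to leave such a flow has not been determined.

The purpose of this paper is to bound that entropy from below and to construct priors that show how good the bounds are. We work on $\mathbb T^n$, $n\ge2$, with bounded marginals and continuous divergence-free priors whose gradient lies in $L^1_tL^p_x$. Let $m>0$ be the total variation distance from $\rho_1$ to the image of $\rho_0$ under the flow, and let $p^*=np/(n-p)$. The results, as $\epsilon\searrow0$, are as follows.

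| Range | Lower bound on $H_\epsilon$, for every prior | Upper bound on $H_\epsilon$, for one prior and all marginals |
|---|---|---|
| $p>n$ | $c/\epsilon$ | $C/\epsilon$ |
| $p=n$ | $\epsilon^{-1}\exp\big(-C(\ln\frac1\epsilon)^{1-1/n}\big)$ | $\epsilon^{-1}\exp\big(-c(\ln\frac1\epsilon)^{1-1/n}(\ln\ln\frac1\epsilon)^{-2}\big)$ |
| $1<p<n$ | $(p^*m-o(1))\ln\ln\frac1\epsilon$ | $(p^*m+o(1))\ln\ln\frac1\epsilon$ if $n\ge3$, twice this if $n=2$ |

The first row is what [10] leads one to expect. The last row is the main result. It shows that optimal transport with prior can lose all information about the bridge, even when the prior is Hölder continuous and has a unique incompressible flow. For our prior every coupling has zero transport cost. When $n\ge3$ the bridges nevertheless have a nontrivial limit problem: at the scale $\ln\ln(1/\epsilon)$, each unit of mass that leaves the flow costs $p^*$, wherever it goes.

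Several ingredients come from earlier work. The lower bounds use the maximal function method of [8], which by itself would give the last row with $p$ in place of $p^*$. The improvement uses a variant of the asymmetric Lusin–Lipschitz inequalities of [10], [11]. For $p=n$ we also need the Fisher information term in the fluid dynamic formulation of [1, Section VI].

The examples start from Kumar's idea [12] of translating small cubes through a hierarchy of cells. His cubes fill a fraction of the volume that is a power of the cell size. For $p<n$ we need a power of its logarithm, so the cubes must be joined almost without waste. The joining is related to the pinching flows of [14], and the stacking to the baker's map. We must also connect every initial point to every final point in the presence of noise.

The paper is organized as follows. Section II gives the background, and Section III the lower bounds. In Section IV we construct the priors, and in Section V we bound their transition densities from below. Section VI identifies the zero noise limit. Section VII discusses the example $p=2$ and lists what remains open.

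## II. Background

### A. The prior evolution

Let $n\ge2$, $1<p<\infty$ and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with distance $|x-y|$. Let $\mathcal V_p$ be the family of continuous, divergence-free fields $v:\mathbb T^n\times[0,1]\to\mathbb R^n$ such that
$$\int_0^1\|\nabla v(\cdot,t)\|_{L^p}\,dt<\infty .$$
For $v\in\mathcal V_p$, the prior $P_\epsilon$ is the law of
$$dX_t=v(X_t,t)\,dt+\sqrt\epsilon\,dw_t, \tag{1}$$
where $X_0$ is uniform and $w$ is a standard Wiener process. We use three standard facts.

**(F1)** There is an a.e. unique family of measure-preserving, a.e. invertible maps $\Phi_t$ such that, for a.e. $x$, the path $t\mapsto\Phi_t(x)$ is an integral curve of $v$ starting at $x$ [7]. We write $\Phi=\Phi_1$.

**(F2)** The solution of (1) is unique in law and is a Markov process with a continuous transition density $q_\epsilon(s,x,t,y)$ [16]. Since $v$ is divergence-free, $x\mapsto q_\epsilon(s,x,t,y)$ is the density at time $s$ of the diffusion with drift $-v$ run backward from $y$ at time $t$. In particular, all one-time marginals of $P_\epsilon$ are uniform.

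**(F3)** Let $H(Q,P)=E_Q[\ln(dQ/dP)]$. If $H(Q,P_\epsilon)<\infty$, then under $Q$ the process has the same noise intensity and drift $v(X_t,t)+u_t$, with $u$ adapted. Moreover, $H(Q,P_\epsilon)$ is the relative entropy of the initial laws plus $\frac1{2\epsilon}E_Q\int_0^1|u_t|^2dt$ [17].

### B. The two problems

Let $\rho_0,\rho_1$ be probability densities bounded by $M$. The Schrödinger bridge is the minimizer in
$$H_\epsilon=\min\{H(Q,P_\epsilon):\ X_0\sim\rho_0,\ X_1\sim\rho_1\text{ under }Q\}.$$
Disintegration with respect to the endpoints shows that $H_\epsilon$ is also the least relative entropy of a coupling of $\rho_0,\rho_1$ with respect to $q_\epsilon(0,x,1,y)\,dx\,dy$ [1, Section III].

In its particle form [1, Section VII], optimal transport with prior is the Kantorovich problem with cost
$$c_v(x,y)=\inf\Big\{\int_0^1\tfrac12|\dot x_t-v(x_t,t)|^2dt:\ x_0=x,\ x_1=y\Big\}.$$

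We measure the mismatch between the marginals and the flow by
$$m=\frac12\int|\rho_0-\rho_1\circ\Phi|\,dx=\min_\pi\pi\{y\ne\Phi(x)\},$$
where $\pi$ ranges over the couplings of $\rho_0,\rho_1$. For every $m'<m$ there is $\eta>0$ such that
$$\pi\{|y-\Phi(x)|>\eta\}\ge m'\quad\text{for all couplings }\pi. \tag{2}$$
Indeed, choose a continuous $f$ with values in $[0,1]$ and $\int f\rho_1-\int(f\circ\Phi)\rho_0>m'$. This difference equals $\int[f(y)-f(\Phi(x))]\,d\pi$, and (2) follows from the uniform continuity of $f$.

Below, $\epsilon$ is small. The positive constants $c,C$ may depend on $n$, $p$, the prior and the marginals. They never depend on $\epsilon$ or on the indices $k,N$.

## III. Lower bounds on the entropy

### A. An estimate for difference quotients

For $K\ge2$ let
$$\omega_p(K)=\begin{cases}K^{1/p^*},&p<n,\\ (\ln K)^{1-1/n},&p=n,\\ 1,&p>n.\end{cases}$$
Difference quotients are set to zero on the diagonal.

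**Lemma III.1.** *Let $f\in W^{1,p}(\mathbb T^n;\mathbb R^n)$ be continuous. Let $\pi$ be a measure of mass at most one on $\mathbb T^n\times\mathbb T^n$, whose first marginal has density at most $K$ and whose second has density at most $M$. Then*
$$\int\frac{|f(x)-f(y)|}{|x-y|}\,d\pi\le C(n,p,M)\,\omega_p(K)\,\|\nabla f\|_{L^p}.$$

*Proof.* Extend $g=|\nabla f|$ periodically, and let $G^p$ be the Hardy–Littlewood maximal function of $g^p$. The weak type inequality gives
$$\int G(x)\,d\pi\le\int_0^\infty\min\{1,CK\|g\|_p^p\,t^{-p}\}\,dt\le CK^{1/p}\|g\|_p .$$
In the same way, $\int G(y)\,d\pi\le CM^{1/p}\|g\|_p$.

Lift $x,y$ to points of $\mathbb R^n$ at distance $d=|x-y|$, and let $B$ be the ball of radius $d$ about their midpoint. By the potential estimate [18, Lemma 7.16], which holds at every point for continuous $f$,
$$|f(x)-f(y)|\le C\int_B\frac{g(z)\,dz}{|z-x|^{n-1}}+C\int_B\frac{g(z)\,dz}{|z-y|^{n-1}} .$$
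Summing over dyadic annuli bounds the second integral by $Cd\,G(y)$.

Following Hedberg [15], split the first integral at $|z-x|=K^{-1/n}d$. The inner part is at most $CK^{-1/n}d\,G(x)$. By Hölder's inequality with $p'=p/(p-1)$, the outer part is at most
$$\|g\|_{L^p(B(y,2d))}\Big(\int_{K^{-1/n}d<|z|<2d}|z|^{(1-n)p'}dz\Big)^{1/p'}\le Cd^{n/p}G(y)\cdot d^{1-n/p}\omega_p(K).$$
The difference quotient is therefore at most $CK^{-1/n}G(x)+C\omega_p(K)G(y)$. Integrate, and use $K^{1/p-1/n}\le C\omega_p(K)$. ∎

We apply the lemma to the random path and to the trajectory of the flow that starts at the same point. Put
$$Y_t=\Phi_t(X_0),\qquad\Delta_t=|X_t-Y_t|,\qquad D_t=\frac{|v(X_t,t)-v(Y_t,t)|}{\Delta_t}.$$
If $X_0$ has density at most $M$, then so does $Y_t$.

### B. The case $p<n$

Fix $\eta>0$ and $0<\sigma<p^*$, and set $K=(\ln(1/\epsilon))^\sigma$. Let $Q\ll P_\epsilon$ have initial density at most $M$. Write $Z=dQ/dP_\epsilon$, and let $Q'$ be the restriction of $Q$ to $\{Z\le K\}$.

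Since $Q'\le KP_\epsilon$, the law of $X_t$ under $Q'$ has density at most $K$. Lemma III.1 gives
$$\int\Big(\int_0^1D_t\,dt\Big)dQ'\le CK^{1/p^*}.$$
Let $w$ be the $P_\epsilon$-Wiener process in (1). Then $Q'\{\sup_t|w_t|>\epsilon^{-1/4}\}\le CK\sqrt\epsilon$. Outside this event, Gronwall's inequality yields $\Delta_1\le\epsilon^{1/4}\exp\int_0^1D_t\,dt$. By Markov's inequality,
$$Q\{Z\le K,\ \Delta_1>\eta\}\le CK\sqrt\epsilon+\frac{CK^{1/p^*}}{\ln(\eta\epsilon^{-1/4})}\longrightarrow0, \tag{3}$$
uniformly in $Q$. Since $z\ln z\ge-1$, we also have $H(Q,P_\epsilon)\ge Q\{Z>K\}\ln K-1$. Hence
$$H(Q,P_\epsilon)\ge\big(\sigma\,Q\{\Delta_1>\eta\}-o(1)\big)\ln\ln(1/\epsilon), \tag{4}$$
again uniformly in $Q$. Combining (4) with (2), and letting $\sigma\nearrow p^*$ and $m'\nearrow m$, we obtain the first result.

**Theorem III.2.** *Let $1<p<n$ and $v\in\mathcal V_p$. For all bounded marginals,*
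$$\liminf_{\epsilon\searrow0}\frac{H_\epsilon}{\ln\ln(1/\epsilon)}\ge\frac{np}{n-p}\,m .$$

Taking $Q=P_\epsilon$ in (3) also recovers the known fact that
$$P_\epsilon\{|X_1-\Phi(X_0)|>\eta\}\to0\quad\text{for every }\eta>0. \tag{5}$$

### C. Fisher information and the case $p\ge n$

Here the density $Z$ is too large to be truncated usefully, so we truncate the one-time densities $\rho_t$ of $Q$. The fluid dynamic functional of [1] contains the Fisher information $I(\rho)=\int|\nabla\ln\rho|^2\rho$, and this limits how much $\rho_t$ can concentrate. We derive the form that we need directly.

Suppose that $Q$ has marginals $\rho_0,\rho_1$ and that $H:=H(Q,P_\epsilon)\le1/\epsilon$. Let $b(x,t)=v(x,t)+E_Q[u_t\mid X_t=x]$. By (F3),
$$\partial_t\rho+\nabla\cdot(b\rho)=\tfrac\epsilon2\nabla^2\rho\ \text{ weakly},\qquad\int_0^1\!\!\int|b|^2\rho\le2\|v\|_\infty^2+4 ,$$
where $\nabla^2\rho$ in this equation is the Laplacian. Let $\bar\rho$ and $\bar\jmath$ be the convolutions of $\rho$ and $b\rho$ with a heat kernel. Jensen's inequality gives $\int|\bar\jmath|^2/\bar\rho\le\int|b|^2\rho$, and so
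$$\frac d{dt}\int\bar\rho\ln\bar\rho=\int\bar\jmath\cdot\nabla\ln\bar\rho-\frac\epsilon2I(\bar\rho)\le\frac1\epsilon\int|b|^2\rho-\frac\epsilon4I(\bar\rho).$$
The entropy of $\bar\rho$ is at most $\ln M$ at time $0$ and is nonnegative at time $1$. Integrating, and removing the convolution by lower semicontinuity, we get
$$\int_0^1I(\rho_t)\,dt\le C\epsilon^{-2}. \tag{6}$$

Set $K=\epsilon^{-2n}$ and $A_t=\{\rho_t(X_t)\le K\}$. The set $\{\rho_t>K\}$ has measure at most $1/K$, and $\|\nabla\rho_t\|_{L^1}\le I(\rho_t)^{1/2}$. The inequalities of Hölder and Sobolev give
$$Q(A_t^c)\le K^{-1/n}\|\rho_t\|_{L^{n/(n-1)}}\le C\epsilon^2\big(1+I(\rho_t)^{1/2}\big).$$
Thus $\int_0^1Q(A_t^c)\,dt\le C\epsilon$ by (6).

Now let $w$ be the $Q$-Wiener process. Gronwall's inequality gives $\Delta_1\le R\,e^{V}$, where
$$R=\sqrt\epsilon\sup_t|w_t|+\int_0^1\big(|u_t|+2\|v\|_\infty1_{A_t^c}\big)dt,\qquad V=\int_0^11_{A_t}D_t\,dt .$$
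We have $E_QR\le C\sqrt{\epsilon(1+H)}$, and Lemma III.1 gives $E_QV\le C\omega_p(K)$.

Assume $m>0$, and take $\eta$ from (2) with $m'=m/2$. By Markov's inequality, the three events $\Delta_1>\eta$, $R\le6E_QR/m$ and $V\le6E_QV/m$ occur together with positive probability. Therefore
$$\eta\le C\sqrt{\epsilon(1+H)}\,\exp\big(C\omega_p(\epsilon^{-2n})\big). \tag{7}$$

**Theorem III.3.** *Let $v\in\mathcal V_p$, and let the marginals be bounded with $m>0$. For all small $\epsilon$,*
$$H_\epsilon\ge\epsilon^{-1}\exp\big(-C(\ln(1/\epsilon))^{1-1/n}\big)\quad\text{if }p=n,$$
*and $c/\epsilon\le H_\epsilon\le C/\epsilon$ if $p>n$.*

*Proof.* The lower bounds are trivial when $H_\epsilon>1/\epsilon$. Otherwise they follow from (7), applied to the bridge.

For the upper bound, let $W_\epsilon$ be the prior with $v=0$, and let $Q$ be the mixture of its pinned laws with endpoint law $\rho_0\otimes\rho_1$. The heat kernel is at least $e^{-C/\epsilon}$, so $H(Q,W_\epsilon)\le C/\epsilon$. Girsanov's theorem gives $H(Q,P_\epsilon)\le2H(Q,W_\epsilon)+\|v\|_\infty^2/\epsilon$. ∎

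## IV. A prior that gathers and redistributes

From now on $1<p\le n$. We place a small box at the center of every cell of a hierarchy of partitions. In the first half of the time interval, the prior joins the boxes in pairs, from fine scales to coarse ones, until one box is left. The first coordinate in that box records the cell from which a particle came. The other coordinates record where the particle sat in its initial box, and the noise makes them random.

The second half reverses this motion with the first two coordinates exchanged. Particles coming from $x$ and particles bound for $y$ then lie on two slabs that cross.

### A. Cells and parameters

The cell of level $0$ is $[-\frac12,\frac12]^n$. Cells of level $k$ are obtained by halving those of level $k-1$, using the coordinate directions in cyclic order. Put $\ell_k=2^{-k/n}$. A cell of level $k$ has sides between $\ell_k/2$ and $2\ell_k$. The two children of a cell of level $k-1$ with center $o$ have centers $o\pm d_k$, where $\ell_k/4\le|d_k|\le\ell_k$.

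For $k\ge0$ let
$$\lambda_k=(k+1)\ln^2(k+e),\qquad\Gamma_k=\begin{cases}\lambda_k^{-p^*},&p<n,\\ \exp\big(1-\lambda_k^{n/(n-1)}\big),&p=n.\end{cases}$$
Then $\Gamma_0=1$ and $\sum1/\lambda_k<\infty$. For $k\ge1$ put $\gamma_k=\Gamma_k/\Gamma_{k-1}\le1$ and $\delta_k=(k+1)^{-2}$. Define
$$\psi_k^\pm(\xi)=\pm\tfrac12e_1+A_k\xi,\qquad A_k=\begin{cases}\operatorname{diag}\big(\frac{1-\delta_k}2,\,1,\,\gamma_k,\,1,\dots,1\big),&n\ge3,\\[2pt] \operatorname{diag}\big(\frac{1-\delta_k}2\gamma_k,\,1\big),&n=2.\end{cases}$$
With $\mathcal B=[-1,1]\times[-3,3]^{n-1}$, we have
$$\psi_k^\pm(\mathcal B)\subset\mathcal B\cap\{\delta_k/2\le\pm\xi_1\le1-\delta_k/2\}. \tag{8}$$

Let $\kappa_0\le1/e$ be a small constant, to be fixed below, and set
$$\kappa_k^n=\kappa_0^n\,\Gamma_k\prod_{j=1}^k(1-\delta_j),\qquad r_k=\kappa_k\ell_k,\qquad L_k=\ln(1/\kappa_k).$$
The product lies in $[\frac12,1]$, so $\kappa_k^n$ is comparable to $\Gamma_k$. Also $c\ln(k+2)\le L_k\le CL_{k-1}$. The radii are chosen so that
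$$\det(r_{k-1}A_k/r_k)=1. \tag{9}$$
The *local coordinate* in a cell of level $k$ with center $o$ is $\xi=(x-o)/r_k$.

### B. Joining two boxes

**Proposition IV.1.** *If $\kappa_0$ is small enough, then for each $k\ge1$ there is a smooth divergence-free field $U_k$ on $\mathbb T^n\times[0,1]$, vanishing for $t$ near $0$ and $1$, with the following properties.*

*i) At all times, $\|U_k\|_\infty\le C\ell_k$ and $\|\nabla U_k\|_{L^p}\le C/\lambda_k$. The space derivatives of order $j=1,2$ are bounded by $\kappa_k^{-C}\ell_k^{1-j}$.*

*ii) For every cell of level $k-1$, with center $o$, and every $\xi\in\mathcal B$, the flow of $U_k$ carries $o\pm d_k+r_k\xi$ to $o+r_{k-1}\psi_k^\pm(\xi)$.*

*iii) At each time, $|\nabla U_k|\le CL_k$ within distance $r_k$ of the trajectories in ii).*

*Proof.* We use the same field in every cell of level $k-1$, and take $o=0$. Write $r=r_{k-1}$, $a=4\sqrt n$ and $h=3a$. Let $s=r$ if $p<n$, and $s=\sqrt{r\ell_{k-1}}$ if $p=n$.

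We need a way to cut off a field while keeping it divergence-free. Let $f$ be a constant field (degree $0$) or a traceless linear field (degree $1$). For a smooth function $\chi$, define
$$([f]_\chi)_i=\frac1{n-1+\deg f}\sum_j\partial_j\big(\chi\,(f_ix_j-f_jx_i)\big).$$
This field is divergence-free by antisymmetry, and it equals $f$ on any open set where $\chi=1$.

*First move: reshaping.* By (9), $rA_k/r_k=e^\Lambda$ for a diagonal traceless matrix $\Lambda$, and $|\Lambda|\le CL_k$. Let $\chi$ be a standard cutoff, equal to $1$ on $B(0,ar)$ and supported in $B(0,2ar)$. Around each of the points $\pm d_k$, run the translate of $[\Lambda x]_\chi$ for unit time. The point $\pm d_k+r_k\xi$ moves to $\pm d_k+rA_k\xi$. It stays in $\pm d_k+r\mathcal B$, because each of its coordinates is monotone in time.

*Second move: carrying.* Let $\zeta$ be a path from $d_k$ to $\frac r2e_1+hse_2$ that runs first radially and then along a sphere about $0$. We parametrize it smoothly, stopping at the corner, so that $|\dot\zeta|\le C\ell_k$ and $|\zeta|\ge hs$. Put
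$$J=\ln(2s/r),\qquad\chi(x)=\chi_0\Big(J^{-1}\ln\frac{|x|}{ar}\Big),$$
where $\chi_0$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Use the sum of the two fields $[\pm\dot\zeta]_\chi(x\mp\zeta)$. Their supports are disjoint, since $h>2a$. They translate the two boxes rigidly, so our point arrives at $r\psi_k^\pm(\xi)\pm hse_2$.

The field $[\dot\zeta]_\chi$ is bounded by $C\ell_k$. Its gradient vanishes outside the annulus $ar\le|x|\le2as$, and there it is at most $C\ell_k/(J|x|)$. There are $\ell_{k-1}^{-n}$ cells. Hence the $L^p(\mathbb T^n)$ norm of the gradient is at most
$$C\kappa_{k-1}^{n/p-1}\quad\text{if }p<n,\qquad CJ^{1/n-1}\quad\text{if }p=n. \tag{10}$$
By the choice of $\Gamma_k$, both quantities are at most $C/\lambda_k$.

*Third move: joining.* It remains to translate the boxes by $\mp hse_2$. A shear across the narrow gap between them would have too large a gradient. We therefore open the gap, shear, and close the gap again.

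Use the variable $y=x/s$. The boxes are $E^\pm\pm he_2$, where by (8)
$$E^\pm\subset[-3,3]^n\cap\{\pm y_1\ge\beta\},\qquad\beta=\frac{\delta_kr}{2s}.$$
Let $\varphi$ be smooth and $h$-periodic, with $\varphi(t)=t$ on $[-4,4]$. Let $\varsigma$ be smooth, with $\varsigma(t)=\pm1$ for $\pm t\ge1$. Define $Z_i=(\partial_2\phi_i,-\partial_1\phi_i,0,\dots,0)$ from the stream functions
$$\phi_1=\varphi(y_2)\tanh y_1,\qquad\phi_2=h\int_0^{y_1}\varsigma(t)\,dt .$$

The flow of $Z_1$ commutes with translation by $he_2$. In the strip $|y_2|\le3$ it does not increase $|y_2|$, it changes $y_1$ at speed at most $1$, and in time $t$ it multiplies $\sinh y_1$ by $e^t$. After time $T=\ln(2/\beta)$, the two boxes therefore lie in $\{\pm y_1\ge1\}$. There $Z_2=\mp he_2$. So if we run $Z_1$ for time $T$, then $Z_2$ for time $1$, and then $-Z_1$ for time $T$, the net effect on the boxes is exactly the translation by $\mp he_2$.

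These trajectories stay in a ball $|y|\le C_nT$. Multiply both stream functions by a standard cutoff that equals $1$ on the concentric ball of twice that radius and vanishes outside the one of three times that radius. The resulting fields and their first two derivatives are bounded independently of $T$. Note that $T\le CL_k$.

*Conclusion.* All the moves take place within distance $C_nTs$ of the segment $[-d_k,d_k]$, for a larger dimensional constant $C_n$. The ratio $Ts/\ell_k$ tends to $0$ as $\kappa_0\to0$, uniformly in $k$. Fix $\kappa_0$ so small that $C_nTs\le\ell_k/8$ for all $k$. Then the moves are well defined and are supported inside the cell.

Run the moves in consecutive subintervals of $[0,1]$ of fixed lengths, with smooth changes of time. This defines $U_k$ and gives ii).

In the first and third moves, $|U_k|\le CL_ks\le C\ell_k$ and $|\nabla U_k|\le CL_k$. The support occupies a fraction at most $C(L_ks/\ell_k)^n$ of the torus. Thus
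$$\|\nabla U_k\|_{L^p}\le CL_k^{1+n/p}(s/\ell_k)^{n/p},$$
which is at most a constant times the bound in (10). The pointwise bounds on the derivatives follow from the formulas, since no cutoff has a scale smaller than $r$. This proves i).

In the second move the field is constant in space within distance $r$ of each box. Together with the gradient bound for the other two moves, this proves iii). ∎

### C. The prior

Choose durations $\tau_k$, $k\ge1$, with sum $\frac15$. Take them proportional to $e^{-\sqrt k}$ if $p<n$, and to $1/\lambda_k$ if $p=n$. Put $t_0=\frac25$ and $t_k=t_{k-1}-\tau_k$, so that $t_k\searrow\frac15$. Define
$$v(x,t)=\tau_k^{-1}U_k\big(x,(t-t_k)/\tau_k\big),\qquad t_k\le t\le t_{k-1}, \tag{11}$$
and let $v=0$ on $[0,\frac15]\cup[\frac25,\frac12]$. Let $S$ exchange the first two coordinates, and set
$$v(x,t)=-Sv(Sx,1-t),\qquad\tfrac12\le t\le1. \tag{12}$$
The field does not depend on $\epsilon$ or on the marginals.

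**Proposition IV.2.** *The field (11)–(12) belongs to $\mathcal V_p$, and $c_v\equiv0$. If $p<n$, it is Hölder continuous in $x$ with every exponent less than one, uniformly in $t$. If $p=n$, its $W^{1,n}$ norm is bounded in $t$.*

*Proof.* The field is continuous because $\ell_k/\tau_k\to0$. The Sobolev bounds follow from Proposition IV.1 i). If $p<n$, interpolation bounds the $C^\alpha$ seminorm on $[t_k,t_{k-1}]$ by $C\tau_k^{-1}\kappa_k^{-C}\ell_k^{1-\alpha}$, which is bounded in $k$.

We show that any two points are joined by an integral curve. Given $x$, choose nested cells that contain it. They determine a sign at each level, and hence maps $\psi_k=\psi_k^\pm$. For $b\in[-1,1]$, the limits
$$\xi^{(k)}=\lim_{N\to\infty}\psi_{k+1}\circ\dots\circ\psi_N(be_2)\in\mathcal B$$
exist and satisfy $\psi_k(\xi^{(k)})=\xi^{(k-1)}$. By Proposition IV.1 ii), they are the local coordinates at the times $t_k$ of an integral curve. This curve starts from $x$ at time $\frac15$. At time $\frac25$ it reaches $r_0(\alpha(x),b,0,\dots,0)$, where $\alpha(x)\in[-1,1]$ does not depend on $b$.

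Take this curve for $x$ with $b=\alpha(Sy)$, and the one for $Sy$ with $b=\alpha(x)$. Apply $S$ to the second and reverse it in time. By (12) the result is an integral curve, and it starts where the first one ends. Together they join $x$ to $y$. ∎

## V. The transition density

Let $v$ be the field (11)–(12), and put $\underline q_\epsilon=\min_{x,y}q_\epsilon(0,x,1,y)$.

### A. The effect of the noise on one level

On $[t_k,t_{k-1}]$ the field is smooth, so (1) can be solved for each fixed path $w$. Let $\mathcal G_k$ be the event that $|w_t-w_{t_k}|\le\tau_k^{1/4}$ throughout this interval. These events are independent and have positive probability. Doob's inequality for the fourth moment bounds the probability of $\mathcal G_k^c$ by $C\tau_k$. Hence $\mathcal G_1\cap\dots\cap\mathcal G_N$ has probability at least $c$ for every $N$.

**Lemma V.1.** *There is a constant $B$ with the following property. Let*
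$$\theta_k=\kappa_k^{-B}\,\tau_k^{1/4}\sqrt\epsilon/\ell_k,$$
*and suppose that $\theta_k\le1$. On $\mathcal G_k$, the solution map of (1) from time $t_k$ to time $t_{k-1}$, written in the local coordinates of a cell and of its parent, has the form $\psi_k^\pm+\mathcal E_k$ on $\mathcal B$, with $|\mathcal E_k|\le\theta_k$ and $|\nabla\mathcal E_k|\le\theta_k$.*

*Proof.* Measure length in units of $r_k$ and time in units of $\tau_k$. The noise is then bounded by $\vartheta=\tau_k^{1/4}\sqrt\epsilon/r_k$. By Proposition IV.1, the gradient of the field is at most $CL_k$ within distance $1$ of the noiseless trajectory, and its second derivatives are at most $\kappa_k^{-C}$.

Until the noisy trajectory leaves this neighborhood, Gronwall's inequality bounds its distance from the noiseless one by $e^{CL_k}\vartheta=\kappa_k^{-C}\vartheta$. For large $B$ this is less than $1$, so it never leaves.

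The two Jacobian matrices solve linear equations whose coefficients are bounded by $CL_k$ and differ by at most $\kappa_k^{-C}\vartheta$. A second use of Gronwall's inequality bounds their difference by $\kappa_k^{-C}\vartheta$, with a larger $C$. Passing to the coordinates of the parent multiplies the errors by $r_k/r_{k-1}\le1$. ∎

### B. The level at which particles enter

We choose $N=N(\epsilon)\to\infty$ so that, for small $\epsilon$,
$$\sqrt\epsilon\le\ell_N,\qquad\sum_{k\le N}\theta_k\le\frac{\Gamma_N\delta_N}{10},\qquad\sum_{k\le N}2^{-k}\theta_k\le C\ell_N. \tag{13}$$

If $p<n$, let $N$ be the largest integer with $\ell_N\ge\sqrt\epsilon$. Then $N$ is comparable to $\ln(1/\epsilon)$, and $\ell_N^2\le2\epsilon$. For $k\le N$,
$$\theta_k\le CN^C\,2^{-(N-k)/n}e^{-\sqrt k/4}\le CN^Ce^{-c\sqrt N}.$$
Since $\Gamma_N\delta_N$ decays only polynomially, the second condition holds. The third holds because $\sum_k\kappa_k^{-B}2^{-k(1-1/n)}<\infty$.

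If $p=n$, let $N$ be the largest integer with $\kappa_N^{B+n}\ge\epsilon^{1/4}$. Then $L_N$ is comparable to $\ln(1/\epsilon)$, so
$$N\ \text{ is comparable to }\ (\ln(1/\epsilon))^{1-1/n}(\ln\ln(1/\epsilon))^{-2}. \tag{14}$$
In particular, $\ell_N$ and $\delta_N$ are both $\epsilon^{o(1)}$. Moreover,
$$\sum_{k\le N}\theta_k\le N\kappa_N^n\,\epsilon^{1/4}/\ell_N\le\Gamma_N\,\epsilon^{1/5},$$
and (13) follows.

### C. A uniform lower bound

**Proposition V.2.** *For small $\epsilon$ we have $\underline q_\epsilon\ge c\,\Gamma_N^2\exp(-C\ell_N^2/\epsilon)$. If $n\ge3$ and $p<n$, then*
$$\underline q_\epsilon\ge c\,\Gamma_N\ge c\,\big[\ln(1/\epsilon)\,(\ln\ln(1/\epsilon))^2\big]^{-p^*}. \tag{15}$$

*Proof.* Let $\Xi$ stand for a quantity of the form $c\exp(-C\ell_N^2/\epsilon)$, with constants that may change. Let $g_\epsilon$ be the transition density over a time $\frac15$ without drift. Since $\sqrt\epsilon\le\ell_N$,
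$$g_\epsilon(z,z')\ge\Xi\,\ell_N^{-n}\quad\text{whenever }|z-z'|\le C\ell_N. \tag{16}$$

*Step 1: entering a box.* Fix $x$ and a cell of level $N$ containing it. Let $z$ be any point of this cell, and run the backward diffusion of (F2) from $z$ at time $t_N$ to time $\frac15$. The drift displaces it by at most $C\sum_{k>N}\ell_k\le C\ell_N$. With probability at least $\frac12$, the noise displaces it by at most $C\sqrt\epsilon$. By (16) and the Chapman–Kolmogorov equation,
$$q_\epsilon(0,x,t_N,z)\ge\Xi\,\ell_N^{-n}.$$
Put $\mathcal B'=[-1,1]\times[-2,2]^{n-1}$. Given $X_0=x$, the law of the local coordinate of $X_{t_N}$ therefore dominates $\Xi\,\Gamma_N$ times the uniform law on $\mathcal B'$.

*Step 2: gathering.* Fix $w\in\mathcal G_1\cap\dots\cap\mathcal G_N$. Let $F$ be the solution map from $t_N$ to $\frac25$ in local coordinates, restricted to $\mathcal B'$.

By induction, Lemma V.1 applies at every level. Indeed, the first coordinate stays in $[-1,1]$ by (8), because $\theta_k\le\delta_k/2$. The other coordinates grow in modulus by at most $\sum\theta_k\le1$ in total.

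Let $\Psi=\psi_1\circ\dots\circ\psi_N$, with the signs determined by the cell. Since $\|A_k\|\le1$, (13) gives
$$|F-\Psi|\le\sum_{k\le N}\theta_k\le\frac{\Gamma_N}5,\qquad|\nabla F-\nabla\Psi|\le\prod_{k\le N}(1+\theta_k)-1\le\frac{\Gamma_N}5. \tag{17}$$
Each $A_k$ contracts the first coordinate by a factor of at least $2$. So, with $\alpha=\Psi_1(0)\in[-1,1]$,
$$|F_1-\alpha|\le2^{-N}+\sum_{k\le N}2^{1-k}\theta_k\le C\ell_N. \tag{18}$$
The number $\alpha$ depends only on the cell.

Let a prime denote the last $n-1$ coordinates. Then $\Psi'(\xi)=A'\xi'$, where $A'=\operatorname{diag}(1,\Gamma_N,1,\dots,1)$ if $n\ge3$, and $A'=1$ if $n=2$. Fix $\xi_1$. By (17), the map $\xi'\mapsto(A')^{-1}F'(\xi)$ differs from the identity of $[-2,2]^{n-1}$ by at most $\frac15$, both in value and in derivative. By the contraction principle its image contains $[-\frac32,\frac32]^{n-1}$, and its Jacobian is bounded above.

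The increments of $w$ after $t_N$ are independent of $X_{t_N}$. Averaging over $\xi_1$ and $w$, and using Step 1, we find that the law of $X_{2/5}/r_0$ given $X_0=x$ dominates $\Xi\,\Gamma_N\,\nu$. Here $\nu$ is a measure with two properties:

- it is carried by the slab $|z_1-\alpha|\le C\ell_N$;
- its marginal in $z'$ dominates the uniform law on $A'[-\frac32,\frac32]^{n-1}$.

*Step 3: the slabs cross.* Let $\hat\nu$ and $\hat\alpha$ be the corresponding objects for the initial point $Sy$. By (12) and (F2), the function $q_\epsilon(\frac35,\cdot,1,y)$ is the density of $SX_{2/5}$ given $X_0=Sy$. Since $v=0$ on $[\frac25,\frac35]$,
$$q_\epsilon(0,x,1,y)\ge\Xi\,\Gamma_N^2\iint g_\epsilon(r_0z,r_0S\hat z)\,\nu(dz)\,\hat\nu(d\hat z).$$
Consider the set $\mathcal O$ of pairs $(z,\hat z)$ with
$$|z_2-\hat\alpha|\le\ell_N,\qquad|\hat z_2-\alpha|\le\ell_N,\qquad|z_j-\hat z_j|\le\ell_N\quad(3\le j\le n).$$
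By the slab property, $|z-S\hat z|\le C\ell_N$ for almost every pair in $\mathcal O$. Hence (16) gives
$$q_\epsilon(0,x,1,y)\ge\Xi\,\Gamma_N^2\,\ell_N^{-n}\,(\nu\otimes\hat\nu)(\mathcal O).$$
The set $\mathcal O$ is defined by $z'$ and $\hat z'$ alone. By the second property, its measure is at least $c\ell_N^n$. This proves the first claim.

Now let $n\ge3$ and $p<n$. Under the two uniform laws, $z_3$ and $\hat z_3$ range over the same interval, of length $3\Gamma_N$. For small $\epsilon$ we have $\ell_N\le\Gamma_N$. The measure of $\mathcal O$ is then at least $c\ell_N^n/\Gamma_N$. Since $\ell_N^2\le2\epsilon$, we also have $\Xi\ge c$, and (15) follows. ∎

## VI. The zero noise limit

A lower bound on the transition density yields a coupling with exactly the required marginals. We let as much mass as we can follow the prior, and couple the remainder independently.

Write $q=q_\epsilon(0,x,1,y)$ and $f_1(x,y)=\min\{\rho_0(x),\rho_1(y)\}$. The kernel $q$ integrates to one in each variable, so the marginals of $f_1q$ are at most $\rho_0$ and $\rho_1$. Let $\mu_0,\mu_1$ be the two deficits. They take values in $[0,M]$ and have the same integral,
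$$m_\epsilon=1-E_{P_\epsilon}\min\{\rho_0(X_0),\rho_1(X_1)\}.$$
Put $f_2=\mu_0(x)\mu_1(y)/(m_\epsilon q)$, or $f_2=0$ if $m_\epsilon=0$. Then $(f_1+f_2)q$ is a coupling of $\rho_0$ and $\rho_1$. By convexity,
$$(f_1+f_2)\ln(f_1+f_2)\le f_1\ln(2f_1)+f_2\ln(2f_2).$$
Since $f_1\le M$ and $f_2\le M^2/(m_\epsilon\underline q_\epsilon)$, integration against $q$ gives
$$H_\epsilon\le m_\epsilon\ln(1/\underline q_\epsilon)+C. \tag{19}$$

**Theorem VI.1.** *Let $1<p<n$, and let $v\in\mathcal V_p$ be the field (11)–(12), for which $c_v\equiv0$. Let $\rho_0,\rho_1$ be any bounded probability densities.*

*i) If $n\ge3$, then*
$$\lim_{\epsilon\searrow0}\frac{H_\epsilon}{\ln\ln(1/\epsilon)}=\frac{np}{n-p}\cdot\frac12\int|\rho_0-\rho_1\circ\Phi|\,dx .$$
*Moreover, every weak limit point of the endpoint laws of the bridges minimizes $\pi\{y\ne\Phi(x)\}$ among the couplings of $\rho_0,\rho_1$.*

*ii) If $n=2$, the lower and upper limits of the same ratio lie in $[p^*m,\,2p^*m]$.*

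*Proof.* Under $P_\epsilon$, both $X_1$ and $\Phi(X_0)$ are uniform. Approximating $\rho_1$ in $L^1$ by continuous functions and using (5), we get
$$E_{P_\epsilon}|\rho_1(X_1)-\rho_1(\Phi(X_0))|\to0.$$
Therefore $m_\epsilon\to1-\int\min\{\rho_0,\rho_1\circ\Phi\}=m$.

By Proposition V.2, $\ln(1/\underline q_\epsilon)\le(p^*+o(1))\ln\ln(1/\epsilon)$ if $n\ge3$. If $n=2$, the same holds with $2p^*$. The upper bounds now follow from (19), and the lower bounds from Theorem III.2.

Let $n\ge3$, let $\pi_\epsilon$ be the endpoint law of the bridge, and suppose that $\pi_\epsilon\to\pi$ along a sequence. Apply (4) to the bridge, use the limit just proved, and let $\sigma\nearrow p^*$. This gives
$$\limsup\pi_\epsilon\{|y-\Phi(x)|>\eta\}\le m\quad\text{for every }\eta>0 .$$
The first marginal of $\pi_\epsilon$ is fixed. By Lusin's theorem, the laws of $(\Phi(x),y)$ under $\pi_\epsilon$ therefore converge weakly to its law under $\pi$. It follows that $\pi\{|y-\Phi(x)|>\eta\}\le m$. Letting $\eta\searrow0$ gives $\pi\{y\ne\Phi(x)\}\le m$, which is the minimum. ∎

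**Theorem VI.2.** *Let $p=n\ge2$, and let $v\in\mathcal V_n$ be the field (11)–(12). For all bounded marginals and all small $\epsilon$,*
$$H_\epsilon\le\frac1\epsilon\exp\Big(-c\,\frac{(\ln(1/\epsilon))^{1-1/n}}{(\ln\ln(1/\epsilon))^2}\Big).$$
*In particular, the exponent $1-1/n$ in Theorem III.3 cannot be lowered.*

*Proof.* Here $\Gamma_N\ge\epsilon^{1/4}$ and $\ell_N=\epsilon^{o(1)}$. By (19) and Proposition V.2,
$$H_\epsilon\le C\ln(1/\epsilon)+C\ell_N^2/\epsilon\le C\,4^{-N/n}/\epsilon .$$
Now use (14). ∎

**Remark VI.3.** The exponent in (15) is also optimal. Let $1<p<n$ and let $v\in\mathcal V_p$ be arbitrary. Choose a set $A$ of measure $\frac12$, and take $\rho_0$ uniform on $A$ and $\rho_1$ uniform on the complement of $\Phi(A)$. Then $m=1$. The derivation of (19) did not use the form of $v$, so Theorem III.2 gives
$$\min_{x,y}q_\epsilon(0,x,1,y)\le(\ln(1/\epsilon))^{-p^*+o(1)}.$$

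## VII. Example: Priors with square integrable gradient

Take $p=2$, the exponent of the enstrophy in fluid mechanics, and bounded marginals with $m>0$. In two dimensions, every prior in $\mathcal V_2$ satisfies
$$H_\epsilon\ge\epsilon^{-1}\exp\big(-C\sqrt{\ln(1/\epsilon)}\big).$$
The scale $1/\epsilon$ is thus correct up to a factor $\epsilon^{o(1)}$, although $\epsilon H_\epsilon$ may tend to zero. In three dimensions, the best bound valid for all priors in $\mathcal V_2$ is
$$H_\epsilon\ge(6m-o(1))\ln\ln(1/\epsilon),$$
and the prior of Section IV attains it for all bounded marginals at once.

Three points are not settled here.

- For $n=2$ and $1<p<2$, we determine the order $\ln\ln(1/\epsilon)$ but not the constant. The proof of (15) needs a third coordinate in which both slabs are thin.
- For $p=n$, the upper and lower bounds differ by a factor $(\ln\ln(1/\epsilon))^2$ inside the exponential.
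- For $p<n$, the Sobolev norm of our prior is integrable in time, and we make no claim of sharpness among priors whose norm is bounded in time.
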